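# Near-Interpolating ReLU Networks: Rapid Norm Growth at Every Depth and the Exact Trade-Off at the Noise Floor

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fully connected ReLU networks, with every layer trained, that fit $n$ noisy labels to a training error $\tau$ below the noise floor. The inputs are Gaussian with covariance eigenvalues $i^{-\alpha}$, $\alpha>1$. For ridge regression on such data, Wang, Sonthalia and Hu proved that the squared norm is $\Omega(n^\alpha)$ and that a larger $\alpha$ gives a worse trade-off between training and test error. They observed similar behavior in networks and left its proof open.

Consider networks of any fixed depth with $m$ neurons in the first hidden layer and at most $n^{1-\eta}$ parameters outside the first weight matrix. We show that the least squared norm of a $\tau$-near-interpolator has exact order $n^\alpha m^{1-\alpha}$. Near-interpolators with a norm of this order never overfit benignly, while benign ones exist at every larger order. We also compute the trade-off at the noise floor for norm-constrained least squares with clipped outputs. On logarithmic average along the trade-off curve, each unit of training error gained costs exactly $(\alpha-1)/(\alpha+1)$ units of test error, whatever the depth and width.

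## 1 INTRODUCTION

Weight decay and early stopping often produce a model whose training error is positive but below the noise level. Wang, Sonthalia and Hu (2024) called such models *near-interpolators* and analyzed them for linear regression under a power-law spectrum with exponent $\alpha$. They found that $\alpha$ governs both the growth of the norm and the test error paid for fitting noise. Their experiments with one and five hidden layers showed the same pattern, and they asked whether it can be proved for neural networks.

Their random matrix analysis does not extend to this question. A trained network has no closed form, its outputs are not Gaussian, and its norm ball is not convex.

**Our results.** We treat globally optimized ReLU networks on the same data model. We determine the trade-off at the noise floor, with its exact constant (Theorem 1.5). We find the least norm of a near-interpolator up to constant factors (Theorem 1.6). We also identify the norm at which benign near-interpolation becomes possible (Theorem 1.7).

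**Implications.** Width lowers the squared norm by a factor of order $m^{\alpha-1}$, and depth gives no further gain. Neither changes the exchange rate between training and test error, which equals that of ridge regression and increases strictly with $\alpha$. This answers the question of Wang et al. near the noise floor, in an averaged sense. Section 6 states what remains open.

### 1.1 Related works

**Near-interpolation.** Ghosh and Belkin (2022) bound the test error of linear near-interpolators from below. Mallinar et al. (2022) relate power-law spectra to tempered overfitting of kernels. Recent work on minimum-norm interpolation covers general norms (Barzilai and Shamir, 2026; Kur and Bizeul, 2026; Kur and Pathak, 2026), for which the training problem is convex.

**Norms of networks that fit noise.** Rademacher bounds show that the squared norm must be $\Omega(n)$ (Neyshabur et al., 2015; Golowich et al., 2018). Bubeck et al. (2020) nearly attain this order on well-spread points. Under a power-law spectrum we show that the true order is larger by the factor $(n/m)^{\alpha-1}$.

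**Overfitting in networks.** Existing theorems cover univariate inputs (Joshi et al., 2024), univariate or very high-dimensional inputs (Kornowski et al., 2023), and the linearized regime (Montanari and Zhong, 2022).

### 1.2 Notations

The training data $(x_i,y_i)_{i\le n}$ are i.i.d. copies of $(X,Y)$. We write $\mathsf P$ for expectation over $X$ and $\mathsf P_n$ for the average over the sample. Put
$$\mathcal E_{\mathtt{train}}(f)=\tfrac1n\sum_{i}(f(x_i)-y_i)^2,\qquad \mathcal E_{\mathtt{test}}(f)=\mathbb E_{X,Y}(f(X)-Y)^2 .$$
A network of depth $L$ is
$$f(x)=W_L\big(\cdots(W_1x+b_1)_+\cdots\big)_++b_L,\qquad \|f\|_{\mathtt{net}}=\prod_{l=1}^L\|W_l\|_F .$$
The biases are unconstrained. Minimizing $\|f\|_{\mathtt{net}}$ is equivalent to minimizing the weight decay $\sum_l\|W_l\|_F^2$, whose least value over rescalings of the layers is $L\|f\|_{\mathtt{net}}^{2/L}$.

### 1.3 Our contributions

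**Assumption 1.1 (Power-law data).** $X=(i^{-\alpha/2}Z_i)_{i\ge1}$, where $\alpha>1$ and the $Z_i$ are independent standard Gaussians. The label is $Y=f^\star(X)+\xi$, where $f^\star(x)=x^\top\beta^\star$ with $\beta^\star\in\ell_2$, and $\xi\sim N(0,\sigma^2)$ is independent of $X$.

**Assumption 1.2 (Architecture).** The depth $L\ge2$ is fixed. All hidden widths are at least $2$, and the first is $m$. The number $d$ of parameters outside $W_1$ satisfies $d\le n^{1-\eta}$ for a fixed $\eta>0$.

This allows any fixed architecture, two-layer networks of width $O(n^{1-\eta})$, and deep networks of width $O(n^{(1-\eta)/2})$. All of them are overparametrized through $W_1$.

Constants $c,C$ depend only on $\alpha,\sigma,L,\eta,\|\beta^\star\|$. In Theorem 1.5 and its proof they may also depend on the clipping level $A$ below.

**Definition 1.3.** For $\tau\in(0,\sigma^2)$, a *$\tau$-near-interpolator* is a network with $\mathcal E_{\mathtt{train}}(f)\le\tau$. Let $N_\tau$ be the infimum of $\|f\|^2_{\mathtt{net}}$ over these networks.

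**Definition 1.4.** Fix $A\ge\max(1,2\|\beta^\star\|)$. Let $[f](x)$ be $f(x)$ clipped to the interval $[-A(1+\|x\|),A(1+\|x\|)]$. For a norm budget $B$, put
$$\mathcal F_B=\{[f]:\|f\|_{\mathtt{net}}\le B\},\qquad H=m^{1-1/\alpha}B^{2/\alpha},\qquad \delta_n=(H/n)^{\alpha/(\alpha+1)}.$$
Let $\hat f_n$ be any measurable minimizer of the training error over $\mathcal F_B$. Its *training deficit* and *test excess* are
$$D_n=\sigma^2-\mathbb E\,\mathcal E_{\mathtt{train}}(\hat f_n),\qquad E_n=\mathbb E\,\mathcal E_{\mathtt{test}}(\hat f_n)-\sigma^2 .$$

**Theorem 1.5 (Exact trade-off at the noise floor).** *There are constants $K_0,c,C$ with the following property. Let $K_0\le K_1<K_2$, and take any sequence of architectures and budgets with $H\to\infty$ and $d\le H^{1-\eta}$. Far enough along the sequence:*

*(a) $c\delta_n\le D_n\le C\delta_n$ and $c\delta_n\le E_n\le C\delta_n$ for all $n\in[K_1H,K_2H]$;*

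*(b)*
$$\left|\ \sum_{K_1H\le n\le K_2H}\frac1n\left(\frac{E_n}{D_n}-\frac{\alpha-1}{\alpha+1}\right)\right|\le C .$$

By (a), the training error stays below the noise floor throughout the window, by a margin that does not vanish as $H\to\infty$. As $n/H$ increases, the pair of errors moves along the trade-off curve toward $(\sigma^2,\sigma^2)$.

The constant in (b) does not depend on $K_1,K_2$. So the logarithmic average of $E_n/D_n$ is within $O(1/\log(K_2/K_1))$ of $(\alpha-1)/(\alpha+1)$. In particular, if there is a limiting curve with a tangent at the noise floor, its slope is $-(\alpha-1)/(\alpha+1)$.

The next two results concern plain networks, with no clipping.

**Theorem 1.6 (Rapid norm growth).** *For every $\tau\in(0,\sigma^2)$, with probability tending to one,*
$$c\,(\sigma^2-\tau)^{\alpha+1}\ \le\ \frac{N_\tau}{n^\alpha m^{1-\alpha}}\ \le\ C\,(\sigma^2-\tau)^{\alpha+1}\tau^{1-\alpha}.$$

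**Theorem 1.7 (The price of benign near-interpolation).** *Let $\tau\in(0,\sigma^2)$.*

*(a) For every $K$ there is $c_{K,\tau}>0$ such that, with probability tending to one, every $\tau$-near-interpolator with $\|f\|_{\mathtt{net}}^2\le Kn^\alpha m^{1-\alpha}$ has $\mathcal E_{\mathtt{test}}(f)\ge\sigma^2+c_{K,\tau}$.*

*(b) If $K_n\to\infty$, then with probability tending to one there is a $\tau$-near-interpolator with $\|f\|_{\mathtt{net}}^2\le K_nn^\alpha m^{1-\alpha}$ and $\mathcal E_{\mathtt{test}}(f)=\sigma^2+o(1)$.*

**Remark 1.8 (Comparison with ridge regression).** Wang et al. express the ridge test and training errors as $\sigma^2/(1-\mathcal J)$ and $\sigma^2(1-\mathcal I)^2/(1-\mathcal J)$. At the noise floor their integrals tend to zero with $\mathcal J/\mathcal I\to1-1/\alpha$. The ratio of excess to deficit therefore also tends to $(\alpha-1)/(\alpha+1)$. For regular parametric models the ratio is $1$ (Akaike, 1974), which corresponds to $\alpha=\infty$.

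**Remark 1.9 (Finite dimension).** Our covering bounds remain valid when the inputs are truncated to $p$ coordinates. Our construction uses only the first $O(n/m)$ coordinates.

### 1.4 Organization

Section 2 gives the background and a covering bound for networks. Section 3 proves Theorem 1.5, and Section 4 treats Theorems 1.6 and 1.7. Sections 5 and 6 discuss further literature and limitations. The appendices contain the remaining proofs.

## 2 PRIMER ON GAUSSIAN PROCESSES AND COVERING NUMBERS

For a probability measure $Q$ on inputs, let $\|\cdot\|_Q$ be the $L^2(Q)$ norm. Let $G_Q$ be the centered Gaussian process with covariance $Q(fg)$, and put $w_Q(\mathcal G)=\mathbb E\sup_{\mathcal G}G_Q$. Given the inputs, $g\mapsto\sqrt n\,\mathsf P_n(\xi g)$ is a copy of $\sigma G_{\mathsf P_n}$. Covering numbers at radius $\omega$ are written $\mathcal N_Q(\mathcal G,\omega)$ in $L^2(Q)$, and $\mathcal N_\infty(\mathcal G,\omega)$ in the supremum norm on a finite set.

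**Fact 2.1.** We use the following results. For (i)–(iii), see Ledoux and Talagrand (1991), Adler and Taylor (2007) and Boucheron et al. (2013).

(i) *Sudakov–Fernique.* Of two Gaussian processes with equal means, one whose increments are smaller in $L^2$ has the smaller expected supremum. Hence applying a $1$-Lipschitz map to the function values does not increase $w_Q$, even if the map depends on $x$.

(ii) *Sudakov and Dudley.* $c\,\omega\sqrt{\log\mathcal N_Q(\mathcal G,\omega)}\le w_Q(\mathcal G)\le C\int_0^\infty\sqrt{\log\mathcal N_Q(\mathcal G,u)}\,du$.

(iii) *Poincaré.* If $U$ is Gaussian with covariance $\mathbf C$ and $F$ is Lipschitz, then $\operatorname{Var}F(U)\le\|\mathbf C\|\,\mathbb E\|\nabla F(U)\|^2$.

(iv) *Contraction* (Meir and Zhang, 2003). If $\zeta_i$ are independent signs, $\varphi$ is $\ell$-Lipschitz and $\Gamma$ is any function, then $\mathbb E\sup_g[\sum_i\zeta_i\varphi(g_i)+\Gamma(g)]\le\mathbb E\sup_g[\ell\sum_i\zeta_ig_i+\Gamma(g)]$.

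(v) *Rudelson and Vershynin* (2006, Theorem 4.4). Let $\mathcal G$ be bounded by $1$ on $n'$ points, let $\nu\in(0,1)$ and $\omega<1/2$, and let $v$ be the fat-shattering dimension of $\mathcal G$ at scale $c\nu\omega$. Then $\log\mathcal N_\infty(\mathcal G,\omega)\le Cv\log(n'/v\omega)\log^\nu(2n'/v)$.

For an input $x$, put $z_i=i^{\alpha/2}x_i$ and
$$\theta(x)=\max\Big(1,\ \sup_{J\ge1}\tfrac1J\sum_{i\le J}z_i^2\Big).$$
A union bound over $J$ gives $\Pr(\theta(X)>t)\le Ce^{-ct}$. Summation by parts gives, for all $k\ge1$,
$$\sum_i z_i^2\min(i^{-\alpha},k^{-\alpha})\le C\theta(x)k^{1-\alpha},\qquad (1+\|x\|)^2\le C\theta(x).\tag{1}$$

The following bound is the source of the factor $m^{1-\alpha}$. It is proved in Appendix A.

**Proposition 2.2.** *Let $B,M\ge1$ and $\omega>0$, and put $\Lambda_\omega=d\log(2+AdBM/\omega)$.*

*(a) If $Q\theta^2\le M^2$, then $\log\mathcal N_Q(\mathcal F_B,\omega)\le CH(M/\omega^2)^{1/\alpha}+C\Lambda_\omega$.*

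*(b) Let $\omega<1/2$, $\nu\in(0,1)$, $k\in\mathbb N$ and $v=C_\nu B^2Mk^{1-\alpha}/\omega^2$. If $n'\ge v$, then on any set of at most $n'$ points with $\theta\le M$,*
$$\log\mathcal N_\infty(\mathcal F_B,\omega)\le Cmk+C\Lambda_\omega+C_\nu v\log^{1+\nu}\frac{C_\nu AMn'}{v\omega}.$$

From now on $n\to\infty$ with $n/H$ in a fixed compact subset of $(0,\infty)$. Terms $o(1)$ are uniform on that subset, and the constants $c,C$ do not depend on it. Then $B$ tends to infinity and is at most polynomial in $n$. In particular $f^\star\in\mathcal F_B$, and $\Lambda_\omega=o(n)$ for fixed $\omega,M$. Put
$$\mathcal H=\mathcal F_B-f^\star,\qquad\mathcal D=\mathcal F_B-\mathcal F_B\supset\mathcal H .$$

We work on the event $\{\mathsf P_n\theta^2\le2\mathsf P\theta^2\}$, whose probability tends to one. Its complement contributes $o(1)$ to the expectations below, because the suprema involved are dominated by a multiple of the uniformly integrable variable $\mathsf P_n(\xi^2+\theta)$.

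**Corollary 2.3.** *For $Q\in\{\mathsf P,\mathsf P_n\}$, uniformly in $r>0$ and in $s$ from a compact subset of $(0,\infty)$,*
$$n^{-1/2}w_Q\big(\{g\in\mathcal D:\|g\|_Q\le r\}\big)\le C\delta_n^{(\alpha+1)/2\alpha}r^{1-1/\alpha}+o(1),\tag{2}$$
$$\sup_{g\in\mathcal D}\big[2sn^{-1/2}G_Q(g)-\|g\|_Q^2\big]\le Cs^{2\alpha/(\alpha+1)}\delta_n+R,\qquad\mathbb E|R|=o(1).\tag{3}$$
*Here $C$ does not depend on $A$.*

*Proof.* Dudley's bound and Proposition 2.2(a) give (2), since $\alpha>1$ and $\sqrt{H/n}=\delta_n^{(\alpha+1)/2\alpha}$.

For (3), split $\mathcal D$ into a central ball and shells, with radii $r_j=2^js^{\alpha/(\alpha+1)}\sqrt{\delta_n}$. The number of shells is bounded, because $\mathcal D$ is bounded in $L^2(Q)$. On each ball the supremum of $n^{-1/2}G_Q$ has variance $O(1/n)$. Apply (2) and maximize over $j$. ∎

## 3 INTERPOLATION-GENERALIZATION TRADE-OFF

Define
$$\Phi_n(s)=\mathbb E\sup_{h\in\mathcal H}\big[2s\,\mathsf P_n(\xi h)-\mathsf P_nh^2\big],\qquad \Psi(s)=\mathbb E\sup_{h\in\mathcal H}\big[2s\sigma G_{\mathsf P}(h)-\mathsf Ph^2\big].$$
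Both functions are convex and nonnegative, and both vanish at $0$. Also $D_n=\Phi_n(1)$, and $\Psi$ does not depend on $n$.

Let $\hat h=\hat f_n-f^\star$ and $\hat E_n=\mathbb E\,\mathsf P_n\hat h^2$. Inserting $\hat h$ into the supremum gives
$$\Phi_n(s)\ge D_n+(s-1)(D_n+\hat E_n)\qquad(s>0).\tag{4}$$
Thus the response of the training error to the noise level determines the in-sample error $\hat E_n$. No convexity of the class is needed.

Two further facts turn this into a statement about test error and sample size. The first says that networks in $\mathcal F_B$ cannot concentrate their error on the training points. The second says that raising the noise variance is equivalent to lowering $n$. Both are proved in Appendix B, for $\delta_n$ below a small constant and $n$ large.

**Proposition 3.1.** *Let $\epsilon=\delta_n^{1/(3\alpha+6)}$ and $\Delta=\sup_{g\in\mathcal D}\big[|\mathsf P_ng^2-\mathsf Pg^2|-\epsilon\,\mathsf Pg^2\big]$. Then $\mathbb E\Delta\le C\epsilon\delta_n$.*

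**Proposition 3.2.** *With $c_0=(1-1/\alpha)/(12\alpha+24)$, we have $|\Phi_n(s)-\Psi(s/\sqrt n)|\le C\delta_n^{1+c_0}$ for $s\in[\frac12,2]$.*

*Proof of Theorem 1.5.* Take $K_0$ large, so that $\delta_n$ is small. We prove the bounds in (a) on a window enlarged by a constant factor at each end.

*Part (a).* By (3), $\Phi_n(s)\le Cs^{2\alpha/(\alpha+1)}\delta_n+o(1)$. In particular $D_n\le C\delta_n$.

For the lower bound, apply Proposition 4.1 below with $\lambda=c\delta_n$. Since $B^2=\delta_n^{\alpha+1}n^\alpha m^{1-\alpha}$, the resulting network has norm at most $B$ with probability tending to one. When it does not, compare with $f^\star$ instead. This gives $D_n\ge c\lambda-C\lambda^{3/2}-o(1)\ge c\delta_n$.

Inequality (4) with $s=2$ gives $\hat E_n\le C\delta_n$. With a small constant $s$ it gives $\hat E_n\ge sD_n-\Phi_n(s)\ge c\delta_n$, because $2\alpha/(\alpha+1)>1$. Proposition 3.1 gives $|E_n-\hat E_n|\le\epsilon E_n+C\epsilon\delta_n$. This proves (a). It also shows that $\rho_n:=E_n/D_n$ is bounded and that
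$$\hat E_n/D_n=\rho_n+O(\delta_n^{c_0}).$$

*Part (b).* Put $\psi(y)=\log\Psi(e^{-y/2})$. By (a) and Proposition 3.2,
$$\psi(\log n)=\log\delta_n+O(1).\tag{5}$$
Convexity gives $0\le s\Psi'(s)\le\Psi(2s)$, and $\Psi(2s)\le C\Psi(s)$ in our range. So $\psi$ is $C$-Lipschitz there.

Take $s=e^t$ in (4), with $|t|$ small. Divide by $D_n$, use Proposition 3.2, and take logarithms:
$$\psi(\log n-2t)-\psi(\log n)\ge t(1+\rho_n)-C(t^2+\delta_n^{c_0}).\tag{6}$$

Cut $[\log K_1H,\log K_2H]$ into blocks $[y_0,y_1]$ of length $1$, with the last one possibly shorter. On a block, let $\delta$ be the largest value of $\delta_n$ and take $t=\pm\delta^{c_0/2}$. Sum (6) over the block with weights $1/n$. Since $\psi$ is Lipschitz, the left side sums to
$$2t[\psi(y_0)-\psi(y_1)]+O(t^2)+o(1).$$
Dividing by $t$, once for each sign, gives
$$\sum_{y_0\le\log n<y_1}\frac{1+\rho_n}{n}=2[\psi(y_0)-\psi(y_1)]+O(\delta^{c_0/2}).$$
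The errors decrease geometrically from block to block, and the main terms telescope. By (5), the sum over the whole window is $\frac{2\alpha}{\alpha+1}\log(K_2/K_1)+O(1)$. Finally, $\frac{2\alpha}{\alpha+1}-1=\frac{\alpha-1}{\alpha+1}$. ∎

## 4 RAPID NORM GROWTH

Upper bounds on the norm come from an explicit network, built in Appendix C. It consists of order $m$ nearly orthogonal gates, each multiplying a linear function of order $n/m$ coordinates.

**Proposition 4.1.** *There is an absolute constant $C_0\ge1$ with the following property. Let $\lambda$ lie in a fixed compact subset of $(0,\infty)$. There are a data-dependent network $f$ of the given architecture and an event $\Omega$, determined by the inputs, with $\Pr(\Omega)\to1$. On $\Omega$, conditionally on the inputs:*

1. *with probability $1-o(1)$, $\ \|f\|^2_{\mathtt{net}}\le C\lambda^{\alpha+1}(1+\lambda)^{-2}n^\alpha m^{1-\alpha}$;*
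2. *$\mathbb E\,\mathcal E_{\mathtt{train}}(f)\le\sigma^2C_0/(C_0+\lambda)+o(1)$;*
3. *if $\lambda\le1$, then $\mathbb E\,\mathcal E_{\mathtt{train}}([f])\le\sigma^2C_0/(C_0+\lambda)+C\lambda^{3/2}+o(1)$.*

*Moreover, unconditionally, $\mathbb E\,\mathcal E_{\mathtt{test}}(f)\le\sigma^2+C/\lambda$.*

*Proof of Theorem 1.6.* For the lower bound, put $\tau'=(\tau+\sigma^2)/2$. Clipping is $1$-Lipschitz, so
$$\mathcal E_{\mathtt{train}}([f])^{1/2}\le\mathcal E_{\mathtt{train}}(f)^{1/2}+\big(\mathsf P_n(y-[y])^2\big)^{1/2},$$
where $[y_i]$ is $y_i$ clipped to the interval at $x_i$. Choose $A$ large. Then, with probability tending to one, every $\tau$-near-interpolator satisfies $\mathcal E_{\mathtt{train}}([f])\le\tau'$.

On the other hand, (3) shows that every member of $\mathcal F_B$ has training error at least $\sigma^2-C\delta_n-o_{\Pr}(1)$, with $C$ independent of $A$. Choose $B$ so that $C\delta_n=(\sigma^2-\tau)/4$. Then $N_\tau\ge B^2=\delta_n^{\alpha+1}n^\alpha m^{1-\alpha}$ with probability tending to one.

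For the upper bound, take $\lambda=2C_0(\sigma^2-\tau)/\tau$ and let $B^2$ be the bound in item 1. It has the stated order, because $1+\lambda\ge\sigma^2/\tau$. The bound in item 2 is $\tau_1+o(1)$, where $\tau_1=\sigma^2\tau/(2\sigma^2-\tau)<\tau$. Put
$$T=\inf\{\mathcal E_{\mathtt{train}}(f)^{1/2}:\|f\|_{\mathtt{net}}\le B\}.$$
On $\Omega$, Markov's inequality gives $T^2\le(\tau_1+\tau)/2$ with conditional probability bounded below. As a function of the noise vector, $T$ is $n^{-1/2}$-Lipschitz, so its conditional variance is $O(1/n)$. Hence $T^2<\tau$ with probability tending to one. ∎

### 4.1 Benign near-interpolation

Theorem 1.7(b) follows from Proposition 4.1 and Markov's inequality. Let $\lambda\to\infty$ slowly enough that the $o(1)$ terms still vanish and $\lambda^{\alpha-1}=o(K_n)$.

Theorem 1.7(a) is proved in Appendix D. A benign near-interpolator would be large on a fixed fraction of the sample but only on a set of tiny probability. Proposition 2.2(b) leaves too few patterns for this to occur.

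## 5 ADDITIONAL RELATED WORKS AND NOVELTY OF THIS WORK

*The variational view.* Describing a least squares estimator through a localized Gaussian supremum goes back to Chatterjee (2014), for convex classes. We use the dependence of this supremum on the noise level. This requires no convexity, and it extracts an exact constant from bounds that are only sharp in order.

*Covering arguments.* Combining a coarse net with a Gaussian width bound for the remainder is familiar from the study of convex hulls (Bousquet et al., 2002). Appendix B uses offset symmetrization (Liang et al., 2015). It also controls a squared loss by supremum-norm covers, as in Srebro et al. (2010). Our argument avoids losing powers of $\log n$, which is necessary to reach a fixed $\tau$.

*Memorization.* Three ideas in Appendix C come from the memorization literature (Bubeck et al., 2020; Daniely, 2020): representing a gated linear unit by two ReLUs, choosing weights by correlation with the labels, and removing low Hermite degrees. We adapt them to a power-law spectrum and obtain bounds without logarithmic factors.

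*Other lower bounds.* The law of robustness (Bubeck and Sellke, 2021) bounds Lipschitz constants in terms of isoperimetry and the total number of parameters. Karhadkar et al. (2026) prove harmful overfitting in Sobolev spaces of fixed dimension. Neither gives the dependence on the spectrum and width found here.

## 6 DISCUSSION AND LIMITATIONS

*Connection to early stopping.* Theorems 1.6 and 1.7 apply to every network, however it was trained. Along a gradient flow, the squared displacement of the weights at time $t$ is at most $t$ times the initial loss. If the initial weight norm and loss are bounded, reaching any fixed $\tau<\sigma^2$ therefore takes time $\Omega((n^\alpha m^{1-\alpha})^{1/L})$.

**Limitations.** Theorem 1.5 concerns global minimizers with clipped outputs, and its exact constant is a logarithmic average. We do not prove that $E_n/D_n$ converges pointwise. Far below the noise floor we show that overfitting is harmful, but not that the harm is monotone in $\alpha$. Exact interpolation, and architectures with $d$ of order $n$ or more, are not covered.

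## References

- Adler, R. and Taylor, J. (2007). *Random Fields and Geometry*. Springer.
- Akaike, H. (1974). A new look at the statistical model identification. *IEEE Trans. Automat. Control*.
- Barzilai, D. and Shamir, O. (2026). Benign overfitting for general norms and distributions. arXiv:2609.33675.
- Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.
- Bousquet, O., Koltchinskii, V. and Panchenko, D. (2002). Some local measures of complexity of convex hulls and generalization bounds. *COLT*.
- Bubeck, S., Eldan, R., Lee, Y. T. and Mikulincer, D. (2020). Network size and weights size for memorization with two-layers neural networks. *NeurIPS*.
- Bubeck, S. and Sellke, M. (2021). A universal law of robustness via isoperimetry. *NeurIPS*.
- Chatterjee, S. (2014). A new perspective on least squares under convex constraint. *Ann. Statist.*
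- Daniely, A. (2020). Neural networks learning and memorization with (almost) no over-parameterization. *NeurIPS*.
- Ghosh, N. and Belkin, M. (2022). A universal trade-off between the model size, test loss, and training loss of linear predictors. arXiv:2207.11621.
- Golowich, N., Rakhlin, A. and Shamir, O. (2018). Size-independent sample complexity of neural networks. *COLT*.
- Hobby, C. and Rice, J. (1965). A moment problem in $L_1$ approximation. *Proc. Amer. Math. Soc.*
- Joshi, N., Vardi, G. and Srebro, N. (2024). Noisy interpolation learning with shallow univariate ReLU networks. *ICLR*.
- Karhadkar, K., Sietsema, A., Needell, D. and Montúfar, G. (2026). Harmful overfitting in Sobolev spaces. arXiv:2602.00825.
- Kornowski, G., Yehudai, G. and Shamir, O. (2023). From tempered to benign overfitting in ReLU neural networks. *NeurIPS*.
- Kur, G. and Bizeul, P. (2026). Minimum norm interpolation via the local theory of Banach spaces: the role of 2-uniform convexity. arXiv:2603.28956.
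- Kur, G. and Pathak, R. (2026). Minimum norm interpolation via the local theory of Banach spaces: the role of Gaussianity. arXiv:2607.07694.
- Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.
- Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. *COLT*.
- Mallinar, N. et al. (2022). Benign, tempered, or catastrophic: toward a refined taxonomy of overfitting. *NeurIPS*.
- Meir, R. and Zhang, T. (2003). Generalization error bounds for Bayesian mixture algorithms. *JMLR*.
- Montanari, A. and Zhong, Y. (2022). The interpolation phase transition in neural networks. *Ann. Statist.*
- Neyshabur, B., Tomioka, R. and Srebro, N. (2015). Norm-based capacity control in neural networks. *COLT*.
- Rudelson, M. and Vershynin, R. (2006). Combinatorics of random processes and sections of convex bodies. *Ann. of Math.*
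- Srebro, N., Sridharan, K. and Tewari, A. (2010). Smoothness, low noise and fast rates. *NeurIPS*.
- Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*
- Wang, Y., Sonthalia, R. and Hu, W. (2024). Near-interpolators: rapid norm growth and the trade-off between interpolation and generalization. *AISTATS*.

## Appendix

## A Proof of Proposition 2.2: covering numbers

**Normalization.** Rescale the layers so that $\|W_l\|_F\le1$ for $l\ge2$. Write the rows of $W_1$ as $r_jw_j$, with $r_j\ge0$, $\|w_j\|\le1$ and $\|r\|\le B$.

Subtract from each hidden neuron its value at $x=0$, and absorb these values into the next biases. Each activation then has the form $\phi_b(t)=(t+b)_+-(b)_+$. Its argument satisfies $|t|\le B\|x\|$.

Fix $\gamma\in(0,\frac12]$. On $\{\|x\|\le1/\gamma\}$, the clipped function is unchanged if we clamp the hidden biases to $[-B/\gamma,B/\gamma]$ and the output bias to $[-(B+2A)/\gamma,(B+2A)/\gamma]$. Elsewhere it changes by at most $2A(1+\|x\|)\le CA\gamma\theta(x)$.

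Next round $r$, the matrices $W_2,\dots,W_L$ and the biases toward zero, on a grid of mesh $\gamma(2dB)^{-C}$. This changes the output by at most $C\gamma\theta(x)$. There are at most $\exp(Cd\log(2AdB/\gamma))$ rounded values.

**Cells.** For $k\in\mathbb N$, let
$$\mathcal U_k=\Big\{u:\sum_iu_i^2\max\big(1,(k/i)^\alpha\big)\le1\Big\}.$$
A volume comparison in the first $k$ coordinates shows that the unit ball of $\ell_2$ is covered by $3^k\prod_{i\le k}(k/i)^{\alpha/2}\le e^{Ck}$ translates of $2\mathcal U_k$.

A *cell* $\mathcal G$ is the class of clipped networks obtained by fixing the rounded values and restricting each $w_j$ to one of these translates. There are at most $\exp(Cmk+Cd\log(2AdB/\gamma))$ cells. Every member of $\mathcal F_B$ is within $CA\gamma\theta(x)$ of a member of some cell.

We claim that, for every $Q$,
$$w_Q(\mathcal G)\le CBk^{(1-\alpha)/2}(Q\theta)^{1/2}.\tag{7}$$
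By Cauchy–Schwarz and (1), the linear functions $x\mapsto u^\top x$, $u\in\mathcal U_k$, have width at most $Ck^{(1-\alpha)/2}(Q\theta)^{1/2}$. By Fact 2.1(i), the possible outputs of first-layer neuron $j$ have width at most $2r_j$ times this.

Width is subadditive and is unchanged by a sign flip. It is not increased by $\phi_b$ or by clipping. So the vector of widths in layer $l$ is bounded entrywise by $|W_l|$ times the vector in layer $l-1$, where $|W_l|$ is the matrix of absolute values. Since $|W_L|\cdots|W_2|\,r\le B$, the claim follows.

**Conclusion.** Take $\gamma=\min(\frac12,c\omega/AM)$.

For (a), Sudakov's inequality and (7) cover each cell at radius $\omega/2$ with logarithmic size $CB^2Mk^{1-\alpha}/\omega^2$. Choose $k=\lceil(B^2M/m\omega^2)^{1/\alpha}\rceil$ and use $m\le d$.

For (b), suppose that a cell shatters $v'$ points with $\theta\le M$ at scale $t$. For $Q$ uniform on these points, $w_Q(\mathcal G)\ge ct\sqrt{v'}$. By (7), $v'\le CB^2Mk^{1-\alpha}/t^2$. On such points the functions are bounded by $CA\sqrt M$. Rescale and apply Fact 2.1(v) to each cell. ∎

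## B Proofs for Section 3

Write $\delta=\delta_n$. Since $\delta$ is bounded away from zero along the sequence, terms $o(1)$ can be absorbed into any fixed power of $\delta$.

### B.1 Proof of Proposition 3.1

We have
$$\pm(\mathsf P_n-\mathsf P)g^2-\epsilon\mathsf Pg^2=\pm\big(1\pm\tfrac\epsilon2\big)(\mathsf P_n-\mathsf P)g^2-\tfrac\epsilon2(\mathsf P_n+\mathsf P)g^2 .$$
Symmetrization with a ghost sample and independent signs $\zeta_i$ therefore gives
$$\mathbb E\Delta\le6\,\mathbb E\sup_{g\in\mathcal D}\mathsf P_n\big[(\zeta-\tfrac\epsilon3)g^2\big].$$
Split $g^2=\min(g^2,\epsilon^2)+\varphi(g)$, where $\varphi(g)=(g^2-\epsilon^2)_+$. Give half of the negative term to each part.

**Small values.** The first part is $2\epsilon$-Lipschitz in $g$. By Fact 2.1(iv), it contributes at most
$$\tfrac\epsilon6\,\mathbb E\sup_g\mathsf P_n[12\zeta g-g^2].$$
Jensen's inequality replaces the signs by Gaussians at a constant cost in scale. Then (3) bounds this by $C\epsilon\delta$.

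**Large values.** It remains to bound $\mathbb E\sup_g\mathsf P_n[\zeta\varphi(g)-\frac\epsilon6g^2]$. Put $M=1/\epsilon$. Sample points with $\theta>M$ contribute at most $C\,\mathbb E[\theta\mathbf 1_{\theta>M}]\le C\epsilon\delta$.

On the other points, take a supremum-norm net of $\mathcal D$ at radius $\omega=\epsilon^2/100$, and let $g_0$ be the element closest to $g$. Then
$$|\varphi(g)-\varphi(g_0)|\le\omega(2|g|+\omega)\mathbf 1_{|g|\ge\epsilon-\omega}\le\tfrac\epsilon{24}g^2 .$$
Hence $\varphi(g_0)\le2g^2$, and
$$\zeta\varphi(g)-\tfrac\epsilon6g^2\le\big(\zeta-\tfrac\epsilon{16}\big)\varphi(g_0).$$
Since $0\le\varphi(g_0)\le CM$, we have $\mathbb E_\zeta\exp\big(t(\zeta-\frac\epsilon{16})\varphi(g_0)\big)\le1$ for $t=c\epsilon/M$. The expected maximum over a net of size $\mathcal N$ is thus at most $C\epsilon^{-2}(\log\mathcal N)/n$.

Apply Proposition 2.2(b) with $\nu=\frac12$ and $k=\lceil n\epsilon^3\delta/m\rceil$. Because
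$$B^2k^{1-\alpha}=H^\alpha(mk)^{1-\alpha}\asymp n\delta^2\epsilon^{3-3\alpha},$$
we get $v\asymp n\delta^2\epsilon^{-2-3\alpha}=n\delta\epsilon^4$. Therefore
$$\log\mathcal N\le Cn\delta\big(\epsilon^3+\epsilon^4\log^2(1/\epsilon)\big)\le Cn\delta\epsilon^3 .$$
So this part also contributes at most $C\epsilon\delta$. ∎

### B.2 Proof of Proposition 3.2

Let $(Q,Q')$ be $(\mathsf P_n,\mathsf P)$ or $(\mathsf P,\mathsf P_n)$. In both cases,
$$\|g\|_Q^2\le(1+2\epsilon)\|g\|_{Q'}^2+2\Delta\qquad(g\in\mathcal D).\tag{8}$$
Conditionally on the inputs, define
$$F_Q(s)=\mathbb E\sup_{h\in\mathcal H}\big[2s\sigma n^{-1/2}G_Q(h)-\|h\|_Q^2\big].$$
Then $\mathbb EF_{\mathsf P_n}(s)=\Phi_n(s)$ and $F_{\mathsf P}(s)=\Psi(s/\sqrt n)$.

Put $\kappa=\epsilon^{1/4}$. Let $T\subset\mathcal H$ be an $L^2(\mathsf P)$-net at radius $\kappa\sqrt\delta$, with nearest-point map $\pi$. Proposition 2.2(a) gives $\log|T|\le Cn\delta\kappa^{-2}$. Under either measure,
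$$\|h-\pi h\|^2\le r^2:=2\kappa^2\delta+2\Delta,\qquad\mathbb Er^2\le C\kappa^2\delta .$$
We make three replacements in $F_Q(s)$.

1. Replace $G_Q(h)$ by $G_Q(\pi h)$. By (2) and Jensen's inequality, the expected cost is at most $C\kappa^{1-1/\alpha}\delta$.

2. Replace $\|h\|_Q^2$ by $(1-2\kappa)\|\pi h\|_{Q'}^2$. We have $\|h\|_Q^2\ge(1-\kappa)\|\pi h\|_Q^2-r^2/\kappa$. Combined with (8) for the reversed pair, this bounds the cost by $r^2/\kappa+2\Delta$. Its expectation is at most $C\kappa\delta$.

3. On $T$, replace $G_Q(h)$ by $\sqrt{1+2\epsilon}\,G_{Q'}(h)+\sqrt\Delta\,\zeta_h$, where the $\zeta_h$ are independent standard Gaussians. By (8) and Fact 2.1(i), this does not decrease the expected supremum. Removing the $\zeta_h$ then costs at most $C\,\mathbb E\sqrt{\Delta\log|T|/n}\le C\kappa\delta$.

Consequently
$$\mathbb EF_Q(s)\le\mathbb EF_{Q'}\big(s(1+C\kappa)\big)+C\kappa^{1-1/\alpha}\delta .$$
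The function $\mathbb EF_{Q'}$ is convex and nondecreasing, and it is at most $C\delta$ at $s=4$ by (3). So it is $C\delta$-Lipschitz on $[0,3]$. Since $\kappa^{1-1/\alpha}=\delta^{c_0}$, the two choices of $(Q,Q')$ give the result. ∎

## C Proof of Proposition 4.1: the construction

**Gates.** Let $q=\lceil7/\eta\rceil$. The Hobby–Rice theorem (1965) states that, given $q$ integrable functions on an interval, some $\pm1$-valued function with at most $q$ sign changes is orthogonal to all of them. After a change of variable by the Gaussian distribution function, it provides
$$\chi(t)=\chi_0+\sum_{r\le q}c_r\mathbf 1_{t>b_r}\in\{\pm1\},\qquad|c_r|\le2,$$
orthogonal under $N(0,1)$ to all polynomials of degree less than $q$.

Put $\mu=\lfloor(m-2)/2q\rfloor$. If this is zero, take $\mu=1$ and $\chi\equiv1$ instead. In both cases $\mu\asymp m$.

Let $k=\lceil\lambda n/\mu\rceil$ and $\ell=\lfloor\sqrt k\rfloor$, so that $k\ge\lambda n^\eta$. Choose unit vectors $v_1,\dots,v_\mu\in\mathbb R^\ell$ whose pairwise inner products are at most $\ell^{-1/3}$ in absolute value. Random vectors have this property for large $n$. Define
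$$t_j(x)=v_j^\top(z_1,\dots,z_\ell),\qquad\boldsymbol\chi(x)=\big(\chi(t_j(x))\big)_{j\le\mu},\qquad\tilde x=(z_{k+1},\dots,z_{2k}).$$
The gates are independent of $\tilde x$. By the Hermite expansion, the off-diagonal entries of $\mathbb E\boldsymbol\chi\boldsymbol\chi^\top$ are at most $\ell^{-q/3}\le1/\mu$ in absolute value. Hence $\mathbb E\boldsymbol\chi\boldsymbol\chi^\top\preceq2I$.

**The good event.** Let
$$S_i=\sum_{i'\ne i}\langle\tilde x_i,\tilde x_{i'}\rangle^2\,\boldsymbol\chi(x_{i'})\boldsymbol\chi(x_{i'})^\top .$$
Given $x_i$, the inner products equal $\|\tilde x_i\|$ times independent standard Gaussians, and these are independent of the gates. Truncate those Gaussians at $\log n$.

The matrix Chernoff bound (Tropp, 2012) says the following. A sum of independent positive semidefinite $\mu\times\mu$ matrices, each of norm at most $R$, with total mean at most $\nu I$, has norm above $e^2\nu$ with probability at most $\mu e^{-e^2\nu/R}$. Apply it with $R=\mu\log^2n$ and $\nu=2n$. Outside an event of superpolynomially small probability,
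$$\|\tilde x_i\|^2=(1+o(1))k,\qquad\|S_i\|\le C_0nk\qquad\text{for all }i.\tag{9}$$
Let $\Omega$ be the event (9).

**The network.** Put $a=1/(\lambda+C_0)$, $s^2=a^2k/n$ and $\Lambda=sk^{1/4}$. Define
$$u_j=\frac an\sum_i\xi_i\chi(t_j(x_i))\,\tilde x_i,\qquad U_j(x)=u_j^\top\tilde x,$$
$$\Gamma(t,U)=\chi_0U+\tfrac12\sum_rc_r\big[(\Lambda(t-b_r)+U)_+-(\Lambda(t-b_r)-U)_+\big].$$
The function $\Gamma$ is odd and $C$-Lipschitz in $U$. It equals $\chi(t)U$ when $|U|<\Lambda\min_r|t-b_r|$. Set
$$h=\sum_j\Gamma(t_j,U_j),\qquad h^0=\sum_j\chi(t_j)U_j,\qquad e=h-h^0,\qquad f=f^\star+h .$$
All linear terms merge into two ReLUs, so $f$ is a two-layer network of width at most $m$. For $L\ge3$, carry $(f)_+$ and $(-f)_+$ through the remaining layers. This multiplies the norm by at most $2^{(L-1)/2}$.

**Item 1.** Let $\mathbf K_{ii'}=\langle\boldsymbol\chi(x_i),\boldsymbol\chi(x_{i'})\rangle\langle\tilde x_i,\tilde x_{i'}\rangle$. On $\Omega$,
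$$\mathbf K_{ii}=(\lambda+o(1))n,\qquad\sum_{i'\ne i}\mathbf K_{ii'}^2\le\mu\|S_i\|\le(C_0\lambda+o(1))n^2 .\tag{10}$$
The sum $\sum_j\|u_j\|^2=a^2n^{-2}\xi^\top\mathbf K\xi$ therefore has conditional mean $\sigma^2a^2\lambda+o(1)$ and conditional variance $O(1/n)$. So it is at most $C\mu s^2$ with probability $1-o(1)$.

After balancing each neuron, the norm of a two-layer network is the sum over neurons of the absolute output weight times the norm of the input weight. Hence
$$\|f\|_{\mathtt{net}}\le C\Big(1+k^{\alpha/2}\sum_j\|u_j\|+\mu\Lambda\ell^{\alpha/2}\Big)\le C(1+\mu sk^{\alpha/2}).$$
Item 1 follows, since $(\mu sk^{\alpha/2})^2\asymp a^2\lambda^{\alpha+1}n^\alpha m^{1-\alpha}\to\infty$.

**The gating error.** Given the inputs, $(U_j(x_i))_j$ is a centered Gaussian vector with covariance
$$a^2\sigma^2n^{-2}\big(S_i+\|\tilde x_i\|^4\boldsymbol\chi(x_i)\boldsymbol\chi(x_i)^\top\big).$$
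On $\Omega$ this matrix has norm $O(s^2)$.

The error $e(x_i)$ is an odd function of this vector, so it has mean zero. Its $j$-th partial derivative is bounded. That derivative vanishes unless $|U_j(x_i)|\ge sk^{1/8}$, or $t_j(x_i)$ is within $k^{-1/8}$ of some $b_r$. The probability that $\Omega$ and one of these events occur is $O(k^{-1/8})$. By Poincaré's inequality,
$$\mathbb E[\mathbf 1_\Omega\,e(x_i)^2]=O(\mu s^2k^{-1/8})=o(1).$$
Using Markov's inequality, shrink $\Omega$ so that the conditional expectation of $\mathsf P_ne^2$ is $o(1)$ on $\Omega$.

**Item 2.** We have $h^0(x_i)=\frac an(\mathbf K\xi)_i$. By (10), conditionally on the inputs,
$$\mathbb E\big(\xi_i-h^0(x_i)\big)^2\le\sigma^2\big[(1-a\lambda)^2+C_0a^2\lambda\big]+o(1)=\frac{\sigma^2C_0}{C_0+\lambda}+o(1).$$
Adding $e$ changes the average over $i$ by $o(1)$.

**Item 3.** Let $\tilde h=[f]-f^\star$. The clipping interval contains $[f^\star-1,f^\star+1]$. So $\tilde h$ lies between $0$ and $h$, and
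$$|h-\tilde h|\le(|h|-1)_+\le|e|+|h^0|^3 .$$
It follows that
$$(\xi-\tilde h)^2\le(\xi-h)^2+2|\xi|\big(|e|+|h^0|^3\big).$$
For $\lambda\le1$, (10) shows that $h^0(x_i)$ is conditionally a centered Gaussian with variance at most $C\lambda$. This gives item 3.

**Test error.** For a fresh input $x_0$, define $S_0$ as above, summing over the whole sample. The tail bound behind (9), together with a polynomial bound on the second moment, gives $\mathbb E\|S_0\|\le Cnk$. By oddness and Poincaré's inequality,
$$\mathbb E\,h(x_0)^2\le C\mu a^2n^{-2}\,\mathbb E\|S_0\|\le Ca^2\lambda\le C/\lambda .\qquad∎$$

## D Proof of Theorem 1.7(a)

Here constants may depend on $K$ and $\tau$. Take $A$ and $\tau'$ as in the proof of Theorem 1.6, and put $B^2=Kn^\alpha m^{1-\alpha}$.

Let $f$ be a $\tau$-near-interpolator of norm at most $B$, and put $h=[f]-f^\star\in\mathcal H$. Clipping moves predictions toward $f^\star$, so $\mathsf Ph^2\le\mathcal E_{\mathtt{test}}(f)-\sigma^2$.

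Fix $\omega<\min(\frac12,(\sigma-\sqrt{\tau'})/6)$. With probability tending to one, every such $h$ satisfies
$$\|h\|_{\mathsf P_n}\ge(\mathsf P_n\xi^2)^{1/2}-\sqrt{\tau'}\ge6\omega .$$
We have $h^2\le C\theta$. So for a large constant $M$, with probability tending to one, the sample points with $\theta>M$ contribute at most $\omega^2$ to $\mathsf P_nh^2$. There is therefore a constant $b>0$ such that
$$\text{at least }bn\text{ sample points have }\theta\le M\text{ and }|h|>3\omega.\tag{11}$$

For an integer $J$, let $\mathcal A$ be the event that some $h\in\mathcal H$ satisfies (11) and $\mathsf Ph^2\le\omega^2/2J$. It suffices to find a constant $J$ with $\Pr(\mathcal A)\to0$.

Draw $Jn$ further inputs. On $\mathcal A$, fix such an $h$. By Markov's inequality, with conditional probability at least $\frac12$, at most $n$ of the new inputs have $|h|>\omega$.

Take a supremum-norm net of $\mathcal H$ at radius $\omega$ on those pooled inputs that have $\theta\le M$. Choose it as a function of the unordered pool, and let $\mathcal N$ be the bound on its size from Proposition 2.2(b). For the net element $h_0$ closest to $h$, consider the set of pooled points with $\theta\le M$ and $|h_0|>2\omega$. This set has at most $2n$ elements, and at least $bn$ of them belong to the original sample.

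Given the pool, the original sample is a uniformly random subset of size $n$. For a fixed $h_0$, the event just described has probability at most $2^{2n}J^{-bn}$. Hence
$$\Pr(\mathcal A)\le2\,\mathcal N\,4^nJ^{-bn}.$$

Let $\kappa$ be a large constant. Take
$$k=\lceil\kappa n/m\rceil,\qquad J=\lceil e^{\kappa^2}\rceil,\qquad\nu=\min\big(\tfrac12,\tfrac{\alpha-1}4\big).$$
Then $v\asymp\kappa^{1-\alpha}n$, and Proposition 2.2(b) with $n'=(J+1)n$ gives
$$\log\mathcal N\le Cn\big(\kappa+\kappa^{3-\alpha+2\nu}\big)+o(n).$$
Both exponents of $\kappa$ are less than $2$, whereas $bn\log J\ge b\kappa^2n$. So $\Pr(\mathcal A)\to0$ once $\kappa$ is large. The claim holds with $c_{K,\tau}=\omega^2/2J$. ∎
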